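\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round,authoryear]{natbib}

\newcommand*{\rmd}{\mathrm{d}}
\newcommand*{\reals}{\mathbb{R}}
\newcommand*{\nats}{\mathbb{N}}
\newcommand*{\cX}{\mathcal{X}}
\newcommand*{\cU}{\mathcal{U}}
\newcommand*{\filt}{\mathbb{F}}
\newcommand*{\eqind}{\stackrel{\mathcal{D}}{=}}
\newcommand*{\indicator}[1]{\mathbf{1}\{#1\}}
\newcommand*{\expect}[2]{\mathbf{E}_{#1}\left[#2\right]}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{Anytime Validity of Orbit-Rank Tests through Averaging and Moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Lardy and P\'erez-Ortiz that, under a
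sequential action of compact groups, the smoothed orbit ranks of invariant data
are i.i.d.\ uniform and independent of the orbit. It consists of one moment
computation and one group average. We also prove the resulting log-optimality in
the filtration of the ranks, and correct the corresponding statement for the
full-data filtration.
\end{abstract}

\section{Introduction}

Consider a stream of observations $X_1,X_2,\dots$ with values in a space $\cX$,
and write $X^n=(X_1,\dots,X_n)$. For each $n$, let $G_n$ be a compact group
acting continuously on $\cX^n$. The null hypothesis in this note is that these
groups preserve the distribution of the data,
\begin{equation}\label{eq:null}
  \mathcal{H}_0:\ gX^n\eqind X^n\quad\text{for every } n\in\nats
  \text{ and } g\in G_n .
\end{equation}
Permutation groups give the hypothesis of exchangeability, and orthogonal groups
give that of spherical symmetry.

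A test martingale for $\mathcal{H}_0$ is a nonnegative process with initial
value one that is a martingale, in a given filtration, under each null
distribution. By Ville's inequality, the null probability that it ever reaches
$1/\alpha$ is at most $\alpha$, so it yields an anytime-valid test
\citep{ramdas2023}. \citet{lardy2024} build test martingales for
\eqref{eq:null} by ranking each new observation within the orbit of the data.
Their construction rests on their Theorem~1: under the null, the smoothed orbit
ranks are i.i.d.\ uniform, and the first $n$ of them are independent of the
orbit of $X^n$.

The theorem belongs to a line of results that goes back to \citet{vovk2002} for
exchangeable data and to \citet[Chapter~8]{vovk2005} for online compression
models. The existing proof first identifies the conditional distribution of the
data given their orbit. It then shows that a rank is conditionally uniform by
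inverting a distribution function, with separate treatment of jumps and
continuity points. Finally, it obtains independence by iterated conditioning
along a reverse filtration.

The proof given here needs no conditional distribution on orbits, no quantile
function, no case distinction and no filtration. Its key point is that the $k$th
moment of a smoothed rank is the probability that the first of $k+1$ i.i.d.\
draws is the largest, which is $1/(k+1)$. This holds on every fixed orbit, so
averaging over $G_i$ factors the $i$th rank out of the joint distribution
function. The only tools are the invariance of Haar measure, Fubini's theorem,
and the fact that a distribution on $[0,1]$ is determined by its moments.

What we contribute is this combination; its ingredients are older. That later
ranks are unaffected by transformations of earlier data is the idea behind the
proof of \citet{vovk2002}. It is also used by \citet{lardy2024} and, for
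unsmoothed ranks under permutations, by \citet[Theorem~8.2]{angelopoulos2024}.
Averaging over the group is the classical way to show that a randomization test
is exact \citep{hoeffding1952}. Viewing smoothing as lexicographic comparison
follows \citet[Section~5]{gurevich2017}. The moment identity is folklore for
continuous distributions, and the symmetry behind it is the one that makes Monte
Carlo tests exact \citep[see][]{hemerik2018}.

Section~\ref{sec:actions} recalls sequential group actions, and
Section~\ref{sec:ranks} states the main theorem. Section~\ref{sec:opt} turns to
the log-optimality result of \citet[Theorem~2]{lardy2024}. We prove its first
assertion in full. Its second assertion is false as stated, so we give a
counterexample and prove a corrected version. Section~\ref{sec:ext} extends the
main theorem, and Section~\ref{sec:discussion} compares its proofs.

The proofs are collected in Appendix~\ref{app:proofs}. That of the main theorem
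is contained entirely in Appendix~\ref{app:main}.

\section{Sequential group actions}\label{sec:actions}

The groups at different times have to be compatible with each other. We use the
condition of \citet[Definition~1]{lardy2024}.

\begin{definition}[Sequential group action]\label{def:seq}
The groups $(G_n)_{n\in\nats}$ act sequentially if, for each $n$, there is a map
$\imath_{n+1}:G_n\to G_{n+1}$ such that
\begin{enumerate}[label=(\roman*)]
\item $\imath_{n+1}$ is a continuous isomorphism onto a closed subgroup of
  $G_{n+1}$;
\item\label{it:past} the first $n$ coordinates of $\imath_{n+1}(g)x^{n+1}$ are
  $gx^n$, for all $g\in G_n$ and $x^{n+1}\in\cX^{n+1}$;
\item\label{it:future} the image of $\imath_{n+1}$ consists of those elements of
  $G_{n+1}$ that fix the last coordinate of every point of $\cX^{n+1}$.
\end{enumerate}
\end{definition}

For $i\le j$, we let $g\in G_i$ act on $x\in\cX^j$ through the first $i$
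coordinates,
\begin{equation}\label{eq:nested}
  gx=(gx^i,x_{i+1},\dots,x_j).
\end{equation}
By \ref{it:past} and \ref{it:future}, this is the action of the element
$\imath_j\circ\dots\circ\imath_{i+1}(g)$ of $G_j$. We may therefore regard $G_i$
as a subgroup of $G_j$ acting by \eqref{eq:nested}. The main theorem uses
nothing else from Definition~\ref{def:seq}.

Write $\mu_n$ for the Haar probability measure of $G_n$, which is both left and
right invariant because $G_n$ is compact. Write $\gamma_n:\cX^n\to\cX^n$ for an
orbit selector, a map that sends all points of a $G_n$-orbit to one point of
that orbit. The selectors and the maps $(g,x)\mapsto gx$ are taken to be
measurable. The uniform distribution on $[0,1]$ is denoted by $\cU$.

\section{Testing group invariance with orbit ranks}\label{sec:ranks}

At time $n$, the data receive a conformity score $a_n(X^n)$, where
\begin{equation}\label{eq:score}
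  a_n(x^n)=A_n(x_n,\gamma_n(x^n))
\end{equation}
for a measurable function $A_n:\cX\times\cX^n\to\reals$. This covers every
conformity measure of \citet[Definition~3]{lardy2024}, whose $\alpha_n$ and
$(g\alpha^n)_n$ are our $a_n(X^n)$ and $a_n(gX^n)$. We do not need their
additional requirement that $G_n$ act on the vector of scores.

Ties are broken with i.i.d.\ variables $\theta_1,\theta_2,\dots\sim\cU$ that are
independent of the data. For a distribution $P$ of the data, $\tilde P$ denotes
the joint distribution of the data and these variables.

\begin{definition}[Smoothed orbit ranks]\label{def:ranks}
For $x\in\cX^n$ and $t\in[0,1]$, let
\[
  r_n(x,t)=\mu_n\{g:a_n(gx)<a_n(x)\}+t\,\mu_n\{g:a_n(gx)=a_n(x)\}.
\]
The smoothed orbit rank at time $n$ is $R_n=r_n(X^n,\theta_n)$.
\end{definition}

Both ideas of the proof are already visible for permutations.

\begin{example}[Sequential ranks]
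Let $G_n$ permute the coordinates of $\reals^n$, and let $a_n(x)=x_n$. Fix
numbers $x_1,\dots,x_n$, possibly with ties. Draw $k+1$ of them uniformly with
replacement, and give each draw a uniform tag to settle ties. The smoothed rank
of the first draw is its chance of beating one fresh draw. The $k$th moment of
that rank is therefore the chance that the first draw beats the other $k$, which
is $1/(k+1)$. As for independence, shuffling $X_1,\dots,X_i$ and redrawing
$\theta_i$ produces a fresh uniform value of $R_i$, while leaving all later
ranks as they were.
\end{example}

The general statement is Theorem~1 of \citet{lardy2024}, to which we add a
finite-horizon form.

\begin{theorem}\label{thm:main}
Let the groups act sequentially. If $gX^n\eqind X^n$ for all $g\in G_n$, then
$R^n=(R_1,\dots,R_n)$ has distribution $\cU^n$ and is independent of
$\gamma_n(X^n)$. In particular, under every element of $\mathcal{H}_0$ we have
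$R^n\perp\gamma_n(X^n)$ for each $n$, and $(R_n)_{n\in\nats}$ has distribution
$\cU^\infty$.
\end{theorem}

Now let $f_n$ be a probability density on $[0,1]$ that may depend measurably on
$R^{n-1}$. By Theorem~\ref{thm:main}, $f_n(R_n)$ has conditional mean one given
$R^{n-1}$ under the null. Hence
\begin{equation}\label{eq:mart}
  M_n=\prod_{i\le n}f_i(R_i)
\end{equation}
is a test martingale for $\mathcal{H}_0$ in the filtration
$\filt=(\sigma(R^n))_{n}$ of the ranks.

\section{Optimality}\label{sec:opt}

In this section the groups act sequentially and $\mathcal{H}_0$ is nonempty. Fix
an alternative $P$ such that $R_n$ has a conditional density $f_n$ given
$R^{n-1}$ under $\tilde P$, and use these densities in \eqref{eq:mart}.

Theorem~2 of \citet{lardy2024} assumes that each $A_n(\,\cdot\,,\gamma)$ is
one-to-one and that, under $P$, the data have full support given their orbit. It
asserts that, at every $\filt$-stopping time $\tau$, the process $M$ has the
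largest expected logarithm among test martingales in $\filt$. It further asserts
that $M$ does at least as well as every test martingale in the full-data
filtration, provided that $R^n\perp\gamma_n(X^n)$ under $\tilde P$ for all $n$.
The second assertion needs more hypotheses.

\begin{example}[A sign that the ranks miss]\label{ex:counter}
Let $\cX=\{-1,0,1\}$, let $G_1$ be trivial, and for $n\ge2$ let $G_n=\{\pm1\}$
act by multiplying both $x_1$ and $x_2$. This action is sequential. Take
$A_n(x,\gamma)=x$. Under $P$, let $X_1$ equal $1$ or $-1$ with probabilities
$3/4$ and $1/4$, and let $X_n=0$ for $n\ge2$.

Every point of the observed orbit has positive probability. The score is
constant on that orbit, so $R_n=\theta_n$ for all $n$. Thus
$R^n\perp\gamma_n(X^n)$ and $M_n=1$. Under every null distribution $X_1$ is
symmetric, so $E'_0=1$ and $E'_n=1+X_1/2$ for $n\ge1$ define a test martingale
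in the full-data filtration. However, for every $n\ge1$,
\[
  \expect{\tilde P}{\ln E'_n}=\tfrac14\ln\tfrac{27}{16}>0
  =\expect{\tilde P}{\ln M_n}.
\]
\end{example}

To say what is missing, let $Q_n$ be the distribution of $gX^n$ when $X^n$
follows $P$ and $g\sim\mu_n$ is independent of it. This $G_n$-invariant
distribution is called $Q^*$ by \citet{lardy2024}; see \citet{koning2023} for
its role at a fixed sample size. Consider the following conditions on the action
and on a competing test martingale $E'$.
\begin{enumerate}[label=(\alph*)]
\item\label{it:a} For $n\ge2$, if $x,y\in\cX^n$ share a $G_n$-orbit and
  $x_n=y_n$, then $x^{n-1}$ and $y^{n-1}$ share a $G_{n-1}$-orbit.
\item\label{it:b} For each $n$, $\expect{Q_n}{E'_n\mid X^{n-1}}=E'_{n-1}$.
\end{enumerate}
Both fail in Example~\ref{ex:counter}, and the original proof relies on both.
Condition~\ref{it:a} is the injectivity claimed in Proposition~1 of
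\citet{lardy2024}. The argument there applies
Definition~\ref{def:seq}\ref{it:future} to a group element that is only known to
fix the last coordinate of one point. The condition does hold for permutations,
for orthogonal groups and for products of groups acting componentwise.
Condition~\ref{it:b} is automatic if each $Q_n$ is a marginal of some null
distribution. The original proof treats all the $Q_n$ as marginals of a single
null distribution, which we do not require.

\begin{proposition}\label{prop:lr}
Let $\cX$ be standard Borel, let each $A_n(\,\cdot\,,\gamma)$ be one-to-one, and
assume \ref{it:a}. Suppose that $R^n\perp\gamma_n(X^n)$ under $\tilde P$ for all
$n$. Then the distribution of $(X^n,R^n)$ under $\tilde P$ has density $M_n$
with respect to its distribution under $\tilde Q_n=Q_n\times\cU^n$.
\end{proposition}

In the next theorem, the value of a process at $\tau=\infty$ is its lower limit.
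The left-hand sides are always defined, and the inequalities are asserted
whenever the right-hand sides are. No support assumption is needed.

\begin{theorem}\label{thm:opt}
For every $\filt$-stopping time $\tau$ and every test martingale $E$ for
$\mathcal{H}_0$ in $\filt$,
\begin{equation}\label{eq:opt1}
  \expect{\tilde P}{\ln M_\tau}\ge\expect{\tilde P}{\ln E_\tau}.
\end{equation}
Under the hypotheses of Proposition~\ref{prop:lr}, every test martingale $E'$ in
the filtration $(\sigma(X^n))_n$ that satisfies \ref{it:b} also obeys
\begin{equation}\label{eq:opt2}
  \expect{\tilde P}{\ln M_\tau}\ge\expect{\tilde P}{\ln E'_\tau}.
\end{equation}
\end{theorem}

Given Theorem~\ref{thm:main}, inequality \eqref{eq:opt1} is the known
log-optimality of a likelihood ratio \citep[Theorem~12]{koolen2022}. We prove it
by the familiar num\'eraire argument \citep[see][]{larsson2025}, which bounds
the mean of $E_\tau/M_\tau$. For \eqref{eq:opt2} we apply that argument to one
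increment at a time, so that the $Q_n$ need not be consistent with each other.

\section{Extension}\label{sec:ext}

The proof of Theorem~\ref{thm:main} uses the form \eqref{eq:score} only to see
that $a_n(hx)=a_n(x)$ for $h\in G_{n-1}$. The theorem therefore holds for all
measurable scores with this property.

Under $\mathcal{H}_0$, the ranks $R^n$ are moreover independent of the orbit and
the future observations jointly. To see this, fix $m>n$ and run Step~2 of the
proof on $\cX^m$, with $(\gamma_n(x^n),x_{n+1},\dots,x_m)$ in place of
$\gamma_n(x)$. All that is used about this statistic is that it is unchanged by
$G_1,\dots,G_n$.

\section{Discussion}\label{sec:discussion}

We close by indicating where the proof of Theorem~\ref{thm:main} saves work.

\subsection{Averaging in place of conditioning}

The direct proof of \citet{lardy2024} conditions on
$\sigma(\gamma_n(X^n),X_{n+1},X_{n+2},\dots)$. It thus needs the conditional
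distribution of invariant data given their orbit \citep[Theorem~4.4]{eaton1989},
and it needs this distribution to be unaffected by the future observations.
Their other route verifies that the null is an online compression model and then
invokes the validity theorem for such models. Here the null hypothesis is used
once, in its defining form $gX^n\eqind X^n$, and the random group element is
then integrated out with the data held fixed.

\subsection{The role of smoothing}

Smoothed ranks are an instance of the distributional transform
\citep[Proposition~2.1]{ruschendorf2009}. The usual proof that this transform is
uniform goes through quantiles, and has to account for the jumps and flat pieces
of a distribution function; \citet{oertel2015} works out the details. Step~1
below proves the uniformity from scratch. Smoothing enters only by making $k+1$
draws distinct, so discrete, continuous and mixed scores are all handled by the
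same line.

\appendix

\section{Proofs}\label{app:proofs}

When $\gamma_i$, $a_i$ or $r_i$ is applied to a data vector with more than $i$
coordinates, it reads the first $i$ of them.

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Order pairs lexicographically: $(b,s)\prec(c,t)$ if $b<c$, or if $b=c$ and
$s<t$. By Definition~\ref{def:ranks} and the invariance of $\mu_i$ under
$g\mapsto gh$,
\begin{equation}\label{eq:lex}
  r_i(hx,t)=(\mu_i\times\cU)\bigl\{(g,s):(a_i(gx),s)\prec(a_i(hx),t)\bigr\}
  \qquad\text{for all } h\in G_i .
\end{equation}

\emph{Step 1: for fixed $x$ and $(g,t)\sim\mu_i\times\cU$, the variable
$r_i(gx,t)$ is uniform.}
Draw $(g_0,t_0),\dots,(g_k,t_k)$ independently from $\mu_i\times\cU$. The pairs
$V_\ell=(a_i(g_\ell x),t_\ell)$ are i.i.d.\ and almost surely distinct, so each
is the largest with probability $1/(k+1)$. By \eqref{eq:lex} and Fubini's
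theorem,
\[
  \expect{}{r_i(g_0x,t_0)^k}
  =\mathbb{P}(V_1\prec V_0,\dots,V_k\prec V_0)=\frac1{k+1}.
\]
These are the moments of $\cU$. Moments determine a distribution on $[0,1]$,
since polynomials are dense in $C[0,1]$.

\emph{Step 2: factorization.}
Fix a measurable set $B\subseteq\cX^n$ and $u_1,\dots,u_n\in[0,1]$. For
$0\le i\le n$ and $x\in\cX^n$, put
\[
  W_i(x)=\indicator{\gamma_n(x)\in B}
  \prod_{j=i+1}^n\indicator{r_j(x,\theta_j)\le u_j}.
\]
Let $i\ge1$ and $g\in G_i$. By \eqref{eq:nested}, replacing $x$ by $gx$ changes
neither $\gamma_j(x)$ for $j\ge i$ nor $x_j$ for $j>i$. For $j>i$ it therefore
preserves $a_j(x)$, and by \eqref{eq:lex} also $r_j(x,\theta_j)$. Thus
$W_i(gx)=W_i(x)$. Note also that $W_i$ does not involve $\theta_i$.

Since $gX^n\eqind X^n$, we may replace $X^n$ by $gX^n$, average over
$g\sim\mu_i$, and integrate out $\theta_i$. By Fubini's theorem and Step~1,
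\[
  \expect{}{W_{i-1}(X^n)}
  =\expect{}{W_i(X^n)\int_{G_i}\int_0^1
     \indicator{r_i(gX^n,t)\le u_i}\,\rmd t\,\mu_i(\rmd g)}
  =u_i\,\expect{}{W_i(X^n)}.
\]
Applying this for $i=1,\dots,n$ gives
\[
  \mathbb{P}\bigl(R_1\le u_1,\dots,R_n\le u_n,\ \gamma_n(X^n)\in B\bigr)
  =u_1\cdots u_n\,\mathbb{P}(\gamma_n(X^n)\in B),
\]
which is the first claim. Under $\mathcal{H}_0$ it holds for every $n$, so
$(R_n)_{n\in\nats}$ has distribution $\cU^\infty$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:lr}}

The idea of recovering the data backwards from the orbit and the ranks is due to
\citet[Lemma~1]{lardy2024}. We show only that the data are determined, and do
not construct the inverse map.

\begin{proof}
Let $S=(R^n,\gamma_n(X^n))$, and let $\nu$ be the distribution of
$\gamma_n(X^n)$, which is the same under $P$ and $Q_n$. By
Theorem~\ref{thm:main}, $S$ has distribution $\cU^n\times\nu$ under
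$\tilde Q_n$. By the assumed independence, $S$ has the same distribution under
$\tilde P$ as under the probability measure $P'$ given by
$\rmd P'=M_n\,\rmd\tilde Q_n$. Draw $S$ from this common distribution. Then draw
$x$ and $y$ from the conditional distributions of $X^n$ given $S$ under
$\tilde P$ and $P'$, respectively. It suffices to show that $x=y$ almost surely.

Put $F_i(q,z)=\mu_i\{g:a_i(gz)\le q\}$. Under $\tilde Q_n$, the vector $X^i$ is
$G_i$-invariant, so $R_i$ is uniform and independent of $\gamma_i(X^i)$ by
Theorem~\ref{thm:main}. Since $P'\ll\tilde Q_n$, almost surely
\begin{equation}\label{eq:generic}
  R_i\ne F_i(q,\gamma_i(y))\qquad\text{for all } i\le n
  \text{ and all rational } q .
\end{equation}
Suppose that $\gamma_i(x)=\gamma_i(y)$, as is the case for $i=n$. If a rational
$q$ lay strictly between $a_i(x)$ and $a_i(y)$, then the $i$th rank of one
vector would be at most $F_i(q,\gamma_i(y))$, and that of the other at least
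$F_i(q,\gamma_i(y))$. Both ranks equal $R_i$, so this contradicts
\eqref{eq:generic}. Hence $a_i(x)=a_i(y)$, and $x_i=y_i$ by injectivity. For
$i\ge2$, condition \ref{it:a} now gives $\gamma_{i-1}(x)=\gamma_{i-1}(y)$.
Descending from $i=n$ to $i=1$ shows that $x=y$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:opt}}

\begin{proof}
We begin with \eqref{eq:opt1}. Take $Q\in\mathcal{H}_0$. By
Theorem~\ref{thm:main}, $\rmd\tilde P=M_n\,\rmd\tilde Q$ on $\sigma(R^n)$. In
particular, $Z_n=E_n/M_n$ is defined $\tilde P$-almost surely. For
$C\in\sigma(R^{n-1})$,
\[
  \expect{\tilde P}{\mathbf{1}_C Z_n}
  =\expect{\tilde Q}{\mathbf{1}_C\indicator{M_n>0}E_n}
  \le\expect{\tilde Q}{\mathbf{1}_C\indicator{M_{n-1}>0}E_n}
  =\expect{\tilde P}{\mathbf{1}_C Z_{n-1}},
\]
where the last step uses that $E$ is a $\tilde Q$-martingale. So $Z$ is a
nonnegative $\tilde P$-supermartingale. It therefore converges almost surely,
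and $\expect{\tilde P}{Z_\tau}\le1$. From $\ln z\le z-1$ we obtain
\[
  \ln E_\tau\le\ln M_\tau+Z_\tau-1,
\]
taking lower limits on $\{\tau=\infty\}$. The case $E\equiv1$ shows that
$\ln M_\tau$ has an integrable lower bound. Taking expectations gives
\eqref{eq:opt1}.

For \eqref{eq:opt2}, suppose first that $E'\ge\varepsilon>0$, and put
$D_n=E'_n/(E'_{n-1}f_n(R_n))$. The variable $\indicator{\tau\ge n}M_{n-1}$ is a
function of $R^{n-1}$, and hence of $(X^{n-1},\theta^{n-1})$. Using
Proposition~\ref{prop:lr}, then \ref{it:b}, and then the uniformity of $R^{n-1}$
under $\tilde Q_n$, we find
\begin{align*}
  \expect{\tilde P}{\indicator{\tau\ge n}D_n}
  &\le\expect{\tilde Q_n}{\indicator{\tau\ge n}M_{n-1}E'_n/E'_{n-1}}\\
  &=\expect{\tilde Q_n}{\indicator{\tau\ge n}M_{n-1}}=\tilde P(\tau\ge n).
\end{align*}
For each $N$, the sum in the inequality
\[
  \ln E'_{\tau\wedge N}\le\ln M_{\tau\wedge N}
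  +\sum_{n=1}^N\indicator{\tau\ge n}(D_n-1)
\]
is thus integrable with nonpositive mean. Consequently,
\[
  \expect{\tilde P}{\ln E'_{\tau\wedge N}}
  \le\expect{\tilde P}{\ln M_{\tau\wedge N}}
  \le\expect{\tilde P}{\ln M_\tau},
\]
where the second inequality is \eqref{eq:opt1} for the test martingale
$(M_{n\wedge N})_n$. As $\ln E'\ge\ln\varepsilon$, Fatou's lemma gives
\eqref{eq:opt2}.

For general $E'$, apply this to $(1-\varepsilon)E'+\varepsilon$, which also
satisfies \ref{it:b}. It follows that
$\expect{\tilde P}{\ln E'_\tau}+\ln(1-\varepsilon)\le\expect{\tilde P}{\ln M_\tau}$,
and we let $\varepsilon\downarrow0$.
\end{proof}

\end{document}
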